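# Limits of Stochastic Separation for Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear corrector can remove an error of an Artificial Intelligence system when the faulty sample is linearly separable from the other samples. We determine how large a random set with independent coordinates can be if all its points are to be separable in this way. For the best product distribution in $\mathbb R^n$ the answer is, up to absolute constant factors,
$$n^{1/(4e)}\big(2e^{1/(2e)}\big)^n,\qquad 2e^{1/(2e)}=2.4038\ldots$$
If each hyperplane must be chosen in one shot, without looking at the other points, the limit is $2^n$. Both orders are attained by the equidistribution in a cube passed through a steep sigmoid. For the worst product distribution in the unit cube with variances $\sigma_i^2$ the answer is $\prod_i(1-2\sigma_i^2)^{-1/2}$. One explicit discriminant, independent of the distribution, attains both this value and the one-shot limit. The main tool is a dimension-free estimate of the probability that a random convex hull misses a given point.

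## 1. Introduction

Retraining a large Artificial Intelligence (AI) system after each mistake is expensive. A cheaper remedy is to cut off the faulty situation by a hyperplane and change the response on one side only. The scope of this remedy depends on how many random points can each be separated from all the others.

Gorban and Tyukin (2017) proved that this number is exponential for independent attributes with values in $[0,1]$ and variances above $\sigma_0^2$. Fisher's discriminant separates all $M$ points with probability greater than $1-\vartheta$ if
$$(M+1)^2<\tfrac13\vartheta\exp(0.5\,n\sigma_0^4).\tag{1}$$
They noted that (1) is not optimal. Grechuk (2019) and Grechuk et al. (2021) improved it. The latter work also found optimal estimates for the expected number of Fisher-inseparable pairs for particular distributions, allowing about $1.26^n$ points for the equidistribution in a cube. Grechuk et al. (2026) studied general one-shot hyperplanes. They proved exponential separability for log-concave distributions and for products of identical non-constant non-negative components. They also showed that exponential one-shot separability and exponential linear separability hold for the same families. For a ball, the threshold of linear separability is $2^{n/2}$ up to a polynomial factor (Bárány and Füredi, 1988). Thresholds for one typical point under product distributions were studied by Dyer et al. (1992) and Pafis (2023), among others.

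In this work we find both extremes over the whole class of product distributions. The table gives, up to absolute constant factors, the largest sample that is separated with probability at least $1/2$. To our knowledge, these values are new.

| | Worst product distribution in $[0,1]^n$ with variances $\sigma_0^2$ | Best product distribution |
|---|---|---|
| One-shot hyperplanes | $(1-2\sigma_0^2)^{-n/2}$ | $2^n$ |
| Arbitrary hyperplanes | $(1-2\sigma_0^2)^{-n/2}$ | $n^{1/(4e)}\big(2e^{1/(2e)}\big)^n$ |

Thus *no additional assumption on independent attributes, and no coordinatewise recoding of them, can push a stochastic separation theorem beyond the base $2e^{1/(2e)}$, and every smaller base is reached by a fixed marginal distribution.*

Two earlier results are close to our arguments. Hayakawa et al. (2023) proved that if every closed half-space containing $\mathbf x$ has probability at least $q$, then $N\ge 3n/q$ i.i.d. points contain $\mathbf x$ in their convex hull with probability greater than $1-2^{-n}$. This would give our upper limit with an extra power of $n$. Theorem 1 removes the dimensional factor for product distributions, with orthants in place of half-spaces. Ilienko and Jin (2026) found the critical dimension $e\ln M-\frac12\ln\ln M$ for the existence of a random point that dominates several others coordinatewise. Our constants come from a Gamma tail of the same kind.

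## 2. Preliminaries

### 2.1. Notation

Bold letters denote vectors, $(\mathbf x,\mathbf y)$ is the inner product, and $\mathbf x_D$ is the projection of $\mathbf x$ onto a set $D$ of coordinates. A *product distribution* has independent coordinates, not necessarily identically distributed. We represent them as $Q_i(U_i)$, where $Q_i$ are the non-decreasing quantile functions and $U_i$ are independent and uniform on $(0,1)$. Put
$$\Lambda=2e^{1/(2e)},\qquad M_n=n^{1/(4e)}\Lambda^n,\qquad \beta=2e-1.$$
Note that $4<\beta<5$ and $2^\beta(\beta+1)=\Lambda^{2e}$.

### 2.2. Linear and One-Shot Separability

**Definition.** A sample $\mathbf x_1,\dots,\mathbf x_M$ is *linearly separable* if no $\mathbf x_j$ lies in the convex hull of the points $\mathbf x_l$, $l\ne j$. A *one-shot rule* is a measurable map $\mathbf x\mapsto\mathbf w(\mathbf x)$, which may depend on the distribution and on $M$. It *fails on the pair* $\mathbf x,\mathbf y$ if $(\mathbf w(\mathbf x),\mathbf y-\mathbf x)\ge0$. It *separates the sample* if it fails on no pair $\mathbf x_j,\mathbf x_l$ with $j\neq l$.

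Coinciding points count as inseparable. For data in $[0,1]^n$ we allow $w_i=-\infty$ when $x_i=0$ and $w_i=+\infty$ when $x_i=1$, with $0\cdot\infty=0$. On a finite sample these weights can be replaced by large finite ones, so one-shot separation implies linear separability.

We need two facts about sampling. The first is an instance of the sampling lemma of Gärtner and Welzl (2001).

**Proposition 1.** *Let $\mathbf y,\mathbf y_1,\dots,\mathbf y_N$ be i.i.d. in $\mathbb R^n$, let $A$ be a Borel set, $\mathbf c\in\mathbb R^n$, and $|D|=k\ge0$. Suppose that*
$$\mathbf P\big(\mathbf y\in A \text{ and } (\mathbf w,\mathbf y_D-\mathbf c_D)\ge0\big)\ge q>0\quad\text{for all }\mathbf w\in\mathbb R^D.$$
*Then*
$$\mathbf P\big(\mathbf c_D\notin\operatorname{conv}\{(\mathbf y_l)_D:\mathbf y_l\in A\}\big)\le\frac{k+1}{(N+1)q}.$$

*Proof.* Let $\Delta$ be the distance from $\mathbf c_D$ to this hull, with $\Delta=\infty$ for an empty hull. Add $\mathbf y$ to the sample. By Carathéodory's theorem, there are at most $k+1$ points among the $N+1$ whose individual removal increases the distance. By symmetry, adding $\mathbf y$ decreases the distance with probability at most $(k+1)/(N+1)$.

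If $0<\Delta<\infty$, let $\mathbf z$ be the nearest point of the old hull. Every $\mathbf y\in A$ with $(\mathbf c_D-\mathbf z,\mathbf y_D-\mathbf c_D)\ge0$ satisfies $(\mathbf c_D-\mathbf z,\mathbf y_D-\mathbf z)>0$, and so decreases the distance. If $\Delta=\infty$, every $\mathbf y\in A$ does. Hence the same probability is at least $q\,\mathbf P(\Delta>0)$. ∎

**Proposition 2.** *Let $\xi,\xi'$ be i.i.d. Let $h(\xi,\xi')\in\{0,1\}$ have mean $\gamma>0$, and suppose that $\mathbf E[h\mid\xi]\le\sqrt\gamma$ and $\mathbf E[h\mid\xi']\le\sqrt\gamma$ almost surely. Then, for $M\ge2$ independent copies of $\xi$,*
$$\mathbf P\big(h(\xi_j,\xi_l)=0\text{ for all }j\ne l\big)\le\frac{9}{M\sqrt\gamma}.$$

*Proof.* Put $N=\lfloor M/2\rfloor\ge M/3$, $a=N\sqrt\gamma$ and $Z=\sum_{j\le N<l\le2N}h(\xi_j,\xi_l)$. Then $\mathbf EZ=a^2$. Terms without a common index are independent, and the product of two terms with one common index has mean at most $\gamma^{3/2}$. Thus $\operatorname{Var}Z\le a^2+2a^3$. Chebyshev's inequality gives $\mathbf P(Z=0)\le\min\{1,a^{-2}+2a^{-1}\}\le3/a$. ∎

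## 3. Main Results

We first ask when a given point is absorbed by a random convex hull. For a product distribution with coordinates $Y_i$, define
$$p(\mathbf x)=\prod_{i=1}^n\min\Big\{\mathbf P(Y_i\le x_i),\ \mathbf P(Y_i\ge x_i),\ \tfrac12\Big\}.$$
Every closed orthant with apex $\mathbf x$ has probability at least $p(\mathbf x)$.

**Theorem 1.** *Let $\mathbf y_1,\dots,\mathbf y_N$ be i.i.d. points from any product distribution in $\mathbb R^n$. For every $\mathbf x$ with $p(\mathbf x)>0$,*
$$\mathbf P\big(\mathbf x\notin\operatorname{conv}\{\mathbf y_1,\dots,\mathbf y_N\}\big)\le\frac{720}{N\,p(\mathbf x)}.\tag{2}$$

*Proof.* Translate $\mathbf x$ to the origin and write $p=p(\mathbf 0)$.

*Step 1: a central point.* Define $c_i$ and $\delta_i\ge0$ by $Q_i(1/3)=c_i-\delta_i$ and $Q_i(2/3)=c_i+\delta_i$. Fix $D$ and $\mathbf w\in\mathbb R^D$. When $U_i$ is in the middle third of $(0,1)$, we have $w_i(Y_i-c_i)\ge-|w_i|\delta_i$. On one of the two outer thirds we have $w_i(Y_i-c_i)\ge|w_i|\delta_i$.

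Condition each $U_i$, $i\in D$, on lying in these two thirds. Then $\sum_{i\in D}w_i(Y_i-c_i)$ is bounded below by a symmetric random variable. Therefore
$$\mathbf P\big((\mathbf w,\mathbf y_D-\mathbf c_D)\ge0\big)\ge\tfrac12(2/3)^{|D|}.\tag{3}$$
Reflecting a coordinate of both the distribution and $\mathbf c$ preserves (3) and $p$. So we may assume that $c_i=-b_i$ with all $b_i\ge0$.

*Step 2: auxiliary points of the hull.* Take disjoint blocks $S_0,\dots,S_n$ of the sample, of sizes $\lfloor 0.1\cdot0.9^kN\rfloor$, $k=0,\dots,n$. Fix $D$ with $|D|=k$. The convex set $A=\{\mathbf y:y_i\ge0\text{ for }i\notin D\}$ has probability at least $2^kp$. By independence and (3), Proposition 1 applies with $q=\frac12(4/3)^kp$. Hence $\operatorname{conv}S_k$ contains a point $\mathbf v$ with
$$v_i=-b_i\ \ (i\in D),\qquad v_i\ge0\ \ (i\notin D),\tag{4}$$
except with probability at most
$$\frac{20(k+1)(5/6)^k}{Np}.\tag{5}$$
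When such points exist, we choose the one of least norm.

*Step 3: a path to the origin.* We need (4) only for one increasing chain of sets $D$. The chain is built by accumulating ties, as in least angle regression (Efron et al., 2004). We maintain a point $\mathbf z$ of the convex hull and a number $\tau\ge0$ such that
$$0\le z_i\le\tau b_i\quad\text{for all }i,\tag{6}$$
and we put $D=\{i:z_i=\tau b_i\}$.

To start, take the point $\mathbf v$ given by (4) for $D_0=\{i:b_i=0\}$. If $D_0$ contains all indices, then $\mathbf v=\mathbf 0$ and we are done. Otherwise set $\mathbf z=\mathbf v$ and $\tau=\max_{i\notin D_0}v_i/b_i$. Then (6) holds and $D\supsetneq D_0$.

At each later step, take $\mathbf v$ from (4) for the current $D$, and put
$$\mathbf z(s)=(1-s)\mathbf z+s\mathbf v,\qquad \tau(s)=(1-s)\tau-s,\qquad 0\le s\le s_1=\frac{\tau}{1+\tau}.$$
For $i\in D$ we have $z_i(s)=\tau(s)b_i\ge0$ throughout. If $D$ contains all indices, then $\mathbf z(s_1)=\mathbf 0$ and we are done. Otherwise, each $i\notin D$ satisfies
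$$z_i(s)\ge0,\qquad z_i(0)<\tau(0)b_i,\qquad z_i(s_1)\ge0=\tau(s_1)b_i.$$
Stop at the first $s$ at which $z_i(s)=\tau(s)b_i$ for some $i\notin D$. Then (6) still holds and $D$ has grown.

The process therefore reaches the origin unless a required point (4) is missing. Each size $k$ occurs at most once. The set of size $k$, if it occurs, is determined by $S_0,\dots,S_{k-1}$, which are independent of $S_k$. So (5) applies conditionally. Summing it, with $\sum_{k\ge0}(k+1)(5/6)^k=36$, gives (2). ∎

A sample loses separability once it contains a point with $p(\mathbf x)$ much larger than $1/M$. The chance of meeting such a point has a lower bound that does not depend on the distribution.

**Theorem 2.** *For $M$ i.i.d. points from any product distribution in $\mathbb R^n$,*
$$\mathbf P(\text{the sample is linearly separable})\le2\exp\Big(-\frac{M}{6000\,M_n}\Big).$$

*Proof.* If $x_i=Q_i(U_i)$, then
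$$p(\mathbf x)\ge\prod_i\min\{U_i,1-U_i\}=2^{-n}e^{-G},$$
where $G$ is a sum of $n$ independent standard exponential variables. Put
$$s=\ln(M_n/2^n)=\frac n{2e}\Big(1+\frac{\ln n}{2n}\Big).$$
We use $\mathbf P(G\le s)\ge e^{-s}s^n/n!$, the bound $n!\le e\sqrt n\,(n/e)^n$, and $\ln(1+a)\ge a-a^2/2$ for $a\ge0$. They give
$$M_n\,\mathbf P\big(p(\mathbf x)\ge1/M_n\big)\ge\frac{(2s)^n}{n!}\ge\exp\Big(-1-\frac{\ln^2n}{8n}\Big)\ge\frac13 .$$

Let $N=\lceil2000M_n\rceil$. Among $N$ points, one has $p(\mathbf x)\ge1/M_n$, except with probability at most $e^{-2000/3}$. By Theorem 1, the first such point lies in the hull of $N$ further points, except with probability at most $0.36$. Thus $2N$ points are separable with probability at most $1/2$.

Splitting the sample into independent groups of size $2N\le4001M_n$ gives the bound $2^{-\lfloor M/(2N)\rfloor}$, which implies the statement. ∎

To show that this limit is reached, consider the sigmoid $g_T(u)=1/(1+e^{-Tu})$. Let $\nu_T$ be the law of $g_T(u)$ for $u$ uniform on $[-1,1]$.

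**Theorem 3.** *Consider $M$ i.i.d. points in $[0,1]^n$ with independent coordinates of law $\nu_T$.*

*(a) For all $n\ge6$ and all $M$,*
$$\limsup_{T\to\infty}\mathbf P(\text{the sample is not linearly separable})\le(60M/M_n)^{2e}.$$

*(b) For every $1<L<\Lambda$ there is a $T$, independent of $n$, such that $M=\lfloor L^n\rfloor$ points are linearly separable with probability tending to 1 as $n\to\infty$.*

The idea in both parts is that absorbing a point requires five different points in a small region beyond it. Five is enough because $5>\beta$.

*Proof.* Fix a sample point $\mathbf x=g_T(\mathbf u)$, with $g_T$ applied coordinatewise, and write the others as $\mathbf y_l=g_T(\mathbf v_l)$. The reflections $x_i\mapsto1-x_i$ preserve the distribution. So we may assume that $\mathbf u$ is uniform on $[0,1]^n$, while the $\mathbf v_l$ are independent of it and uniform on $[-1,1]^n$.

For $\mathbf y=g_T(\mathbf v)$ put
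$$\rho_i(\mathbf y)=\frac{1-y_i}{1-x_i}=\frac{1+e^{Tu_i}}{1+e^{Tv_i}},\qquad d_i(\mathbf y)=u_i-\max\{v_i,0\}.$$
Then
$$\tfrac12e^{Td_i}\le\rho_i\le2e^{Td_i}.\tag{7}$$
The functions $\rho_i$ are affine in $\mathbf y$. If $\mathbf x=\sum_l\omega_l\mathbf y_l$ is a convex combination, then
$$\sum_l\omega_l\rho_i(\mathbf y_l)=1\quad\text{for every }i.\tag{8}$$

For a number $k$ chosen below, let $J$ index the $k$ smallest coordinates of $\mathbf u$, and let $t$ be the largest of these coordinates. Put $W_i=1-u_i+t$ for $i\notin J$, listed in the order of their indices. The joint density of $(t,\mathbf W)$ is
$$k\binom nk t^{k-1}\quad\text{on the set }\{0<t<W_i<1\text{ for all }i\}.\tag{9}$$

*Part (a).* We use the sector criterion of tropical convexity (Develin and Sturmfels, 2004), which can be derived directly here. Put $\rho_0=1$ and $d_0=0$. By (8), for every $j\in\{0,\dots,n\}$ some point $\mathbf y_l$ satisfies $(n+1)\rho_j\ge\sum_{i=0}^n\rho_i$. By (7), this point has
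$$\max_i d_i\le d_j+T^{-1}\ln(4n+4).$$

Keep $\mathbf u$ and the $\mathbf v_l$ fixed, and suppose that $\mathbf x$ lies in the hull of the other points for arbitrarily large $T$. Then each $j$ is *served* by some point, meaning that this point has $d_j=\max_id_i$. Almost surely the numbers $d_0,\dots,d_n$ of each point are distinct, so different indices are served by different points.

Take $k=4$ and $m=n-4$, and condition on $\mathbf u$. A point serving $j\in J$ has $d_i\le u_j\le t$ for all $i$. Hence $v_i\ge u_i-t>0$ for $i\notin J$, an event of probability
$$\Pi=\prod_{i\notin J}(W_i/2).$$
A point serving $0$ has $v_i\ge u_i$ for all $i$. This has probability at most $\prod_{i\notin J}((W_i-t)/2)\le(1-t)^m\Pi$. A union bound for the index $0$ alone, or for five distinct points, shows that all indices in $J\cup\{0\}$ are served with probability at most
$$(1-t)^m\min\{M\Pi,(M\Pi)^5\}.$$

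Integrate against (9), enlarging the domain to $(0,1)^{m+1}$. Since $4\binom n4\int_0^1t^3(1-t)^m\,dt=1$, the result is at most
$$I=\int_0^\infty\min\{Z,Z^5\}\,\frac{s^{m-1}e^{-s}}{(m-1)!}\,ds,\qquad Z=M2^{-m}e^{-s}.$$
The function $s^{m-1}e^{-2es}$ is largest at $s=(m-1)/(2e)$, so Stirling's lower bound gives
$$Z^\beta\,\frac{s^{m-1}e^{-s}}{(m-1)!}\le\frac{2e\,M^\beta\Lambda^{-2em}}{\sqrt{2\pi(m-1)}}.$$
Also
$$\int_0^\infty\min\{Z^{1-\beta},Z^{5-\beta}\}\,ds\le\frac1{\beta-1}+\frac1{5-\beta}<2.1.$$
Consequently
$$MI\le\frac{5M^{2e}\Lambda^{-2e(n-4)}}{\sqrt{n-5}}\le5\sqrt6\,\Big(\frac{\Lambda^4M}{M_n}\Big)^{2e}\le\Big(\frac{60M}{M_n}\Big)^{2e}.$$
The union bound over the $M$ choices of $\mathbf x$ and the reverse Fatou lemma prove (a).

*Part (b).* Fix a small $\eta>0$. Take $k=\lceil\eta n\rceil$ and $K=2e^{Tt}$, so that $\rho_j\le K$ for $j\in J$. Call $\mathbf y$ *close* to $\mathbf x$ if $\frac1n\sum_{i=1}^n\rho_i(\mathbf y)\le2K$. Call it *aligned* with $\mathbf x$ if at least $k/16$ of the numbers $d_1(\mathbf y),\dots,d_n(\mathbf y)$ lie in one interval of length $5/T$.

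We claim that (8) forces either five close points or one aligned point. The numbers
$$\alpha_l=\frac{\omega_l}k\sum_{j\in J}\rho_j(\mathbf y_l)$$
sum to 1 and satisfy $\alpha_l\le K\omega_l$. By (8), the points that are not close have total $\omega$-weight at most $1/(2K)$, and hence total $\alpha$-weight at most $1/2$. If at most four points are close, some $\alpha_l$ is at least $1/8$.

For this $l$, the numbers $\omega_l\rho_j(\mathbf y_l)$, $j\in J$, lie in $[0,1]$ and have average at least $1/8$. So at least $k/16$ of them lie in $[1/16,1]$. By (7), the corresponding $d_j$ differ by at most $(\ln64)/T<5/T$. This proves the claim.

Given $\mathbf v$, the $d_i$ are independent and have densities at most 1. For $T>10$, a given pair is therefore aligned with probability at most $2^n(10/T)^{\eta n/16-1}$. Choose $T$ so large that
$$(10/T)^{\eta/16}\le1/12\qquad\text{and}\qquad T^{-1}\ln(8/\eta)\le\eta.$$
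Since $\Lambda^2<6$, the probability that the sample contains an aligned pair is $O(M^26^{-n})$, which tends to zero.

It remains to count close points. A close point has $\rho_i\le2K/\eta$, and hence $d_i\le t+\eta$, for all but at most $\eta n$ indices. For $i\notin J$,
$$\mathbf P(d_i\le t+\eta\mid\mathbf u)=\varphi(W_i),\qquad\varphi(W)=\begin{cases}(W+\eta)/2,&W<1-\eta,\\1,&W\ge1-\eta.\end{cases}$$
Let $B$ count the indices $i\notin J$ with $d_i>t+\eta$. Since $\mathbf 1\{B\le\eta n\}\le\eta^{B-\eta n}$, the conditional probability of being close is at most
$$\Pi_\eta=\eta^{-\eta n}\prod_{i\notin J}(\varphi(W_i)+\eta).$$

Five close points occur with conditional probability at most $\min\{1,(M\Pi_\eta)^5\}\le(M\Pi_\eta)^\beta$. By (9), the density of $\mathbf W$ is at most $\binom nk$. So the probability that some sample point has five close points is at most
$$M^{2e}\binom nk\eta^{-\beta\eta n}\Big(\int_0^1(\varphi(W)+\eta)^\beta\,dW\Big)^{n-k}.$$
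As $\eta\to0$, the integral tends to $2^{-\beta}/(\beta+1)=\Lambda^{-2e}$. Letting first $n\to\infty$ and then $\eta\to0$, the $n$th root of the whole expression tends to $(L/\Lambda)^{2e}<1$. A sufficiently small $\eta$ proves (b). ∎

Theorems 2 and 3 give explicit bounds on the sample size.

**Corollary 1.** *Let $n\ge6$ and $0<\vartheta<1$. If $M<\vartheta^{1/(2e)}M_n/60$, then for some product distribution in the unit cube the sample is linearly separable with probability greater than $1-\vartheta$. If $M>6000M_n\ln(2/\vartheta)$, then for every product distribution this probability is less than $\vartheta$.*

**Remark 1.** Take $n=100$ and $\vartheta=0.01$. For a suitable product distribution, $10^{36}$ points are separable with probability above $0.99$. For every product distribution, $10^{43}$ points are separable with probability below $0.01$. The scale for a ball is $2^{50}\approx10^{15}$. Any independent attributes $X_i$ with continuous distribution functions $F_i$ can be brought to the law $\nu_T$ by the recoding $g_T(2F_i(X_i)-1)$.

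We now turn to the worst case and to explicit discriminants. For $\mathbf x\in[0,1]^n$ consider the one-shot rule
$$w_i(\mathbf x)=\frac{x_i-1/2}{x_i(1-x_i)}.\tag{10}$$
This vector is half the gradient of the standard logarithmic barrier of the cube. It uses no information about the distribution.

Put
$$r(x,y)=\frac12\Big(\frac yx+\frac{1-y}{1-x}\Big),$$
with $0/0=1$ and $a/0=\infty$ for $a>0$. Then $w_i(\mathbf x)(y_i-x_i)=1-r(x_i,y_i)$. Thus (10) fails on $\mathbf x,\mathbf y$ exactly when
$$\frac1n\sum_ir(x_i,y_i)\le1.\tag{11}$$

**Theorem 4.** *Consider $M\ge2$ i.i.d. points from a product distribution in $[0,1]^n$ with variances $\sigma_i^2$, and put $\gamma=\prod_i(1-2\sigma_i^2)$. Rule (10) separates the sample with probability at least*
$$1-M(M-1)\gamma.$$
*There is a product distribution with the same variances for which the sample is linearly separable with probability at most $9/(M\sqrt\gamma)$.*

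*Proof.* By the inequality of arithmetic and geometric means, (11) implies $\prod_ir(x_i,y_i)^{-1}\ge1$. By Markov's inequality and independence, its probability is at most $\prod_i\mathbf E\,r(x_i,y_i)^{-1}$.

For distinct $x,y\in[0,1]$ we have $0<x+y-2xy\le1$, and so
$$\frac1{r(x,y)}+\frac1{r(y,x)}=2-\frac{2(x-y)^2}{x+y-2xy}\le2-2(x-y)^2.$$
For $x=y$ both outer expressions equal 2. Taking expectations gives $\mathbf E\,r(x_i,y_i)^{-1}\le1-2\sigma_i^2$. The union bound proves the first statement.

For the second, note that $\sigma_i^2\le1/4$, and take coordinates in $\{0,1\}$ with these variances. Two points coincide with probability $\gamma$. This is the sum of the squared masses of the atoms, so every atom has mass at most $\sqrt\gamma$. Apply Proposition 2 to the indicator of coincidence. ∎

**Corollary 2.** *If all variances are at least $\sigma_0^2$ and*
$$M^2\le\vartheta\,(1-2\sigma_0^2)^{-n},\tag{12}$$
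*then rule (10) separates the sample with probability greater than $1-\vartheta$. For fixed $0<\vartheta<1$, this bound can be improved by at most a constant factor, even with arbitrary hyperplanes.*

**Remark 2.** Condition (12) holds if $M^2\le\vartheta\exp(2n\sigma_0^2)$. For $n=500$, $\sigma_0=0.2$ and $\vartheta=0.01$, condition (12) admits $10^8$ points, whereas (1) admits none.

The same discriminant is optimal among one-shot rules at the other extreme of the class.

**Theorem 5.** *For every product distribution in $\mathbb R^n$ and every one-shot rule, $M\ge2$ i.i.d. points are separated with probability at most $9\cdot2^n/M$.*

*Conversely, let $P_{T,n}$ be the probability that rule (10) fails on two independent points with independent coordinates of law $\nu_T$. Then $\limsup_{T\to\infty}P_{T,n}\le4^{-n}$. Moreover, for every $1<L<2$ there is a $T$ such that $P_{T,n}\le L^{-2n}$ for all $n$.*

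*Proof.* For $u\in(0,1)$ define
$$I^+(u)=\begin{cases}[u,1],&u\ge\frac12,\\ [\frac12,\frac12+u],&u<\frac12,\end{cases}\qquad I^-(u)=\begin{cases}[u-\frac12,\frac12],&u\ge\frac12,\\ [0,u],&u<\frac12.\end{cases}$$
Both intervals have length $\min\{u,1-u\}$. The first lies to the right of $u$ and the second to the left. For fixed $v\ne1/2$, the set of $u$ with $v\in I^+(u)\cup I^-(u)$ has length $1/2$. It is $[v-\frac12,v]$ for $v>\frac12$ and $[v,v+\frac12]$ for $v<\frac12$.

Write $x_i=Q_i(U_i)$ and $y_i=Q_i(V_i)$. Let $h(\mathbf U,\mathbf V)$ be the indicator of the event that $V_i\in I^+(U_i)$ whenever $w_i(\mathbf x)\ge0$, and $V_i\in I^-(U_i)$ for all other $i$. If $h=1$, the rule fails on $\mathbf x,\mathbf y$. The properties of the intervals give
$$\mathbf E[h\mid\mathbf U]=\prod_i\min\{U_i,1-U_i\}\le2^{-n},\qquad\mathbf E[h\mid\mathbf V]\le2^{-n},\qquad\mathbf Eh=4^{-n}.$$
Proposition 2 proves the first statement.

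For the converse, (7) and symmetry show that $r(g_T(u),g_T(v))\to\infty$ unless $0\le u\le v$ or $v\le u\le0$. The exceptional event has probability $1/4$. With (11), this gives $\limsup_TP_{T,n}\le4^{-n}$. Finally, for every $\varepsilon>0$,
$$P_{T,n}\le\big(e^\varepsilon\,\mathbf E\,e^{-\varepsilon r(x_1,y_1)}\big)^n,$$
and the upper limit of the base as $T\to\infty$ is at most $e^\varepsilon/4$. Choose $\varepsilon$ small and then $T$ large. ∎

By the union bound, the order $2^n$ in Theorem 5 is attained. Theorems 3 and 5 also give a fixed marginal law for which $2.4^n$ points are linearly separable with probability tending to one, while every one-shot rule fails on $2.01^n$ points with probability tending to one.

Fisher's discriminant cannot reach the pairwise error $4^{-n}$, even if its centre is chosen freely on the diagonal.

**Proposition 3.** *Let $\mathbf x,\mathbf y$ be independent points with i.i.d. coordinates of a fixed bounded law, and let $\mathbf c=(c,\dots,c)$. Then*
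$$\lim_{n\to\infty}\mathbf P\big((\mathbf x-\mathbf c,\mathbf y-\mathbf x)\ge0\big)^{1/n}\ge3/7.$$
*The infimum of this limit over all such laws and all $c$ equals $3/7$.*

*Proof.* Translate so that $c=0$. By Chernoff (1952), bounded i.i.d. variables satisfy
$$\mathbf P(Z_1+\dots+Z_n\ge0)^{1/n}\to\inf_{\lambda\ge0}\mathbf Ee^{\lambda Z_1}.$$
After rescaling, it suffices to prove $\mathbf E\,\kappa(X,Y)\ge3/7$ for bounded i.i.d. $X,Y$, where
$$\kappa(x,y)=\tfrac12\big(e^{x(y-x)}+e^{y(x-y)}\big).$$

Put $f(x)=e^{-x^2}$. For all $x,y$ we have $\kappa\ge e^{-(x-y)^2/2}\ge f(x)f(y)$. For $x,y$ of the same sign we claim that
$$\kappa\ge1-\tfrac12|f(x)-f(y)|\ge1-\tfrac12\big(f(x)+f(y)\big)+f(x)f(y).\tag{13}$$
The second inequality holds because $0\le f\le1$. For the first, assume $0\le x\le y=x+d$, and put $s=xd$ and $A=f(x)$. Then
$$2\kappa+f(x)-f(y)-2\ge e^s-2+A+(1-A)e^{-s-d^2}.$$
If $d\ge x$, the right side is at least $s-x^2\ge0$. If $d<x$, it is at least
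$$As+\tfrac12s^2-(1-A)d^2\ge d^2\big(2e^{-x^2}+\tfrac12x^2-1\big)\ge0,$$
since the last bracket has minimum $\ln2-\frac12$. This proves (13).

Let $a\ge b$ be the probabilities of $X\ge0$ and $X<0$, in decreasing order, and let $F=\mathbf Ef(X)$. The two lower bounds on $\kappa$ give
$$\mathbf E\kappa\ge a^2+b^2-aF+F^2\ge\tfrac34a^2+b^2\ge\tfrac37,$$
because $a+b=1$.

For sharpness, give the values $\varepsilon^2,\ \varepsilon^{-1},\ -\varepsilon^{-3}$ the probabilities $2/7,\ 2/7,\ 3/7$. As $\varepsilon\to0$, the quantity $x(y-x)$ tends to $0$ on the three diagonal pairs and on $(\varepsilon^2,\varepsilon^{-1})$. It tends to $-\infty$ on all other pairs. Hence $\mathbf Ee^{X(Y-X)}\to(4+4+9+4)/49=3/7$. ∎

Thus the expected number of Fisher-inseparable pairs among $L^n$ such points grows exponentially whenever $L>\sqrt{7/3}=1.527\ldots$ This is the optimality criterion of Grechuk et al. (2021). Unlike Theorems 2–5, Proposition 3 does not give an upper bound on the probability that the whole sample is separated.

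## 4. Conclusion

With independent attributes, the choice of marginal distributions and of the corrector can improve stochastic separation only within a fixed range. Variances of at least $\sigma_0^2$ in the unit cube guarantee the base $(1-2\sigma_0^2)^{-1/2}$, and nothing larger. The best marginals approach the base $2$ with one-shot correctors, and $2e^{1/(2e)}$ with correctors that see the whole sample.

The extremal construction depends on small differences between nearly saturated responses. Replacing the sigmoid by a hard threshold reduces the base to $\sqrt2$, by Theorem 4. Our results therefore concern exact separability, and give no margin that is uniform in $T$. Independence is also essential for the upper limits: if just two coordinates are jointly equidistributed on a circle, every finite sample is almost surely separable.

Several questions are not settled here:

- the optimal constant in front of $M_n$, for which Corollary 1 leaves a wide interval;
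- the best base when a separation margin is prescribed;
- the best base for Fisher's discriminant centred at the mean.
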